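\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{asmp}{\textbf{Assumption}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{rmk}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trdeg}{trdeg}

\title{\LARGE \bf Network Weight Estimation From One Agent:\\ A Sharp Observation Threshold and Efficient Recursive Estimation for Binary-Valued Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of a binary-valued network has to be observed for all of its weights to be estimated. Xing, He, Fang and Johansson gave a strongly consistent recursive algorithm that reads all $n$ agents at every step. We keep their model and assumptions, but read only $m$ agents, in windows of $L$ steps that may be arbitrarily far apart. If $2^{mL}-2^{m(L-1)}>n(n+1)$, a recursive algorithm recovers all weights and thresholds of almost every network, up to relabeling of the hidden agents, at the almost sure rate $\sqrt{\log\log t/t}$. If the inequality is reversed and the windows are far apart, no estimator is strongly consistent on a set of positive measure. In particular, one agent suffices exactly when $2^{L-1}>n(n+1)$, and snapshots of the whole network suffice exactly when $n\ge5$. When the observation is uninterrupted, a second recursion attains the Cram\'er--Rao bound asymptotically, even from a single agent.
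\end{abstract}

\section{INTRODUCTION}\label{I}

Gene regulation, neural activity and opinion exchange are often described by networks whose agents are either active or inactive. Such networks are seldom recorded in full. Most agents carry no sensor, and the others may be read only now and then. One would like to know which records still determine the network.

Xing, He, Fang and Johansson \cite{xing1} studied a threshold network with Gaussian disturbances. Their main theorem states that a stochastic approximation (SA) algorithm, whose iterates are assumed bounded or are truncated, converges almost surely to the true weights and thresholds. In \cite{xing2} they obtained the rate $o(t^{-\delta})$ for any $\delta<1/2$ with suitable step sizes. Recursive identification from binary data has since been extended to weak excitation \cite{zzg} and made asymptotically efficient \cite{zg}. Li, Shao, Zhang and Zhao \cite{li} obtain efficiency and the rate $\sqrt{\log\log t/t}$ without a prior parameter bound. All these algorithms use the regressor, which in a network is the previous output of every agent.

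Partial records have been treated for the related kinetic Ising model. Learning rules with hidden nodes are derived in \cite{dunn,tyrcha}. Inference from steady-state snapshots is studied in \cite{dettmer}, by expansions and simulation, together with a necessary condition obtained by counting parameters. Generic hidden Markov models are identifiable \cite{allman} and can be realized from windows of logarithmic length \cite{huang}. These theorems allow a null set of exceptional transition matrices, and threshold networks form such a null set. We know of no published identifiability or consistency theorem for the model of \cite{xing1} with hidden agents.

In this paper $m\ge1$ agents are read in windows of length $L\ge1$. The law of a window has $N=2^{mL}-2^{m(L-1)}$ degrees of freedom, and there are $d=n(n+1)$ unknowns. The contributions are the following.
\begin{enumerate}
\item Almost every network is globally identifiable if $N>d$, and identifiability fails if $N<d$. This decides every triple $(n,m,L)$ except $L=2$, $n=2^m-1$, where $N=d$.
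\item If $N>d$, a recursive algorithm is strongly consistent for almost every network, under the noise and step-size assumptions of \cite{xing1}. It needs no bound on the parameters or the iterates. With full observation it is consistent for every network, so the conclusion of \cite{xing1} is a special case.
\item The rate $\sqrt{\log\log t/t}$ and asymptotic efficiency can be attained when all agents but one are hidden. The number of hidden agents can also be estimated.
\end{enumerate}

The identifiability proof adapts Ax's method in functional transcendence \cite{ax} to the Gaussian distribution function. Using such a theorem to exclude solutions of overdetermined equations is an idea found in \cite{zilber}. We combine it with the submodular function of Edmonds' matroid intersection theorem \cite{edmonds}, which reduces the problem to three rank inequalities. These are verified on explicit networks.

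Section \ref{II} fixes the notation and Section \ref{III} describes the problem. The threshold is given in Section \ref{IV} and the algorithms in Section \ref{V}. Section \ref{VI} lists open questions. Proofs are in the Appendix.

\section{NOTATIONS}\label{II}

We write $A_i$ for the $i$-th row of $A$, $A^+$ for its Moore--Penrose inverse, $\bm 1$ for the all-ones vector and $\bm e_w$ for the unit vector indexed by $w$. Vector norms are Euclidean. For a binary vector $x$, put $\bar x=2x-\bm 1$. The standard normal distribution function and density are $\Phi$ and $\phi$. For sets of parameters, ``null'' and ``almost every'' refer to Lebesgue measure. Analytic means real analytic. For analytic functions $f_1,\dots,f_k$ on a ball, $\trdeg(f_1,\dots,f_k)$ is the transcendence degree over $\R$ of the field they generate.

\section{PROBLEM FORMULATION}\label{III}

Let $n\ge2$. The model of \cite{xing1} is
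\begin{equation}\label{model}
Y_t=AS_{t-1}+D_t,\qquad S_{t,i}=\mathbb I_{[Y_{t,i}>c_i]},\quad 1\le i\le n,\ t\ge1.
\end{equation}
The unknown parameter is $\theta=\mathrm{vec}\{(A~\bm c)\}\in\R^d$, with true value $\theta^*$.

\begin{asmp}\label{A1}
The $D_{t,i}$ are independent standard normal variables, and are independent of $S_0$.
\end{asmp}

Only $Z_t=(S_{t,1},\dots,S_{t,m})$ can be read, where $1\le m\le n$. The other agents are called hidden. The data are the windows
\[
W_t=(Z_{\tau_t},\dots,Z_{\tau_t+L-1}),\qquad t\ge1,
\]
where $1\le\tau_1<\tau_2<\cdots$ are deterministic. Windows may overlap. The choice $\tau_t=t$ is uninterrupted observation, and $L=1$ gives snapshots. Throughout,
\[
q=2^m,\qquad N=q^L-q^{L-1},\qquad d=n(n+1).
\]

The data cannot reveal the names of the hidden agents, or which output of a hidden agent is called $1$. To express this, let $\cE=\{1,\dots,n\}\times\{0,1\}^n$ and define the linear forms
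\[
\ell_{i,x}(\theta)=A_ix-c_i,\qquad (i,x)\in\cE .
\]
A \emph{relabeling} consists of a permutation $\rho$ of the agents and signs $\varepsilon_1,\dots,\varepsilon_n$. It defines a bijection $g$ of $\{0,1\}^n$ and an invertible linear map $\gamma$ of $\R^d$ by
\begin{equation}\label{relabel}
\overline{g(x)}_{\rho(i)}=\varepsilon_i\bar x_i,\qquad
\ell_{i,x}(\gamma\theta)=\varepsilon_i\ell_{\rho(i),g(x)}(\theta).
\end{equation}
If $\{S_t\}$ has parameter $\theta$, then $\{g^{-1}(S_t)\}$ has parameter $\gamma\theta$. Let $\Gamma$ be the finite group of those $\gamma$ with $\rho(i)=i$ and $\varepsilon_i=1$ for all $i\le m$. The aim is to estimate the orbit $\Gamma\theta^*$. For $m=n$ this is the single point $\theta^*$.

\section{THE MODEL AND THE IDENTIFIABILITY}\label{IV}

\subsection{STOCHASTIC STABILITY}

It is useful to allow arbitrary update rules. For $p\in[0,1]^{\cE}$, let agent $i$ output $1$ with probability $p_{i,x}$ when the previous state is $x$, independently of the other agents. The transition matrix is
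\[
P_p(x,y)=\prod_{i=1}^n p_{i,x}^{y_i}(1-p_{i,x})^{1-y_i}.
\]
When its stationary law is unique, it equals $\pi_p^T=\bm1^T(I-P_p+\bm1\bm1^T)^{-1}$. The stationary probability of a window $w=(z_1,\dots,z_L)$ is then
\begin{equation}\label{F}
F_w(p)=\pi_p^T\Delta_{z_1}P_p\Delta_{z_2}\cdots P_p\Delta_{z_L}\bm1,
\end{equation}
where $\Delta_z$ is the diagonal matrix selecting the states with observed part $z$. Thus $F$ is a rational map, smooth near every such $p$. Model \eqref{model} corresponds to $p_e(\theta)=\Phi(\ell_e(\theta))$, $e\in\cE$. Put $G(\theta)=F(p(\theta))$ and let $J(\theta)$ be the Jacobian of $G$.

\begin{lem}\label{stable}
Suppose that Assumption \ref{A1} holds. The map $G$ is analytic, has positive entries, and takes values in an affine space of dimension $N$. Let $\mathcal F_t=\sigma(S_s:s<\tau_t+L)$, with $\mathcal F_0$ trivial. For each $\theta$ there are $C<\infty$ and $\varrho<1$ such that
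\begin{equation}\label{mix}
\|E\{\bm e_{W_t}|\mathcal F_s\}-G(\theta)\|\le C\varrho^{t-s},\qquad 0\le s\le t.
\end{equation}
\end{lem}

\subsection{IDENTIFIABILITY}

Call $\theta^*$ \emph{regular} if
\begin{itemize}
\item[(R1)] $G(\theta)=G(\theta^*)$ only for $\theta\in\Gamma\theta^*$;
\item[(R2)] $J(\theta^*)$ has rank $d$;
\item[(R3)] $\liminf_{\|\theta\|\to\infty}\|G(\theta)-G(\theta^*)\|>0$.
\end{itemize}

\begin{thm}\label{ident}
Suppose that Assumption \ref{A1} holds.

(i) If $N>d$, all parameters outside a closed null set are regular.

(ii) If $m=n$ and $L\ge2$, every parameter is regular.

(iii) If $N<d$, every set $\Theta$ of positive measure contains $\theta$ and $\theta'\notin\Gamma\theta$ with $G(\theta)=G(\theta')$. If also $\tau_{t+1}-\tau_t\ge L+t$ for all $t$, no estimator based on $\{W_t\}$ converges a.s. to $\Gamma\theta^*$ for every $\theta^*\in\Theta$.
\end{thm}

\begin{rmk}
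The theorem leaves open only the case $N=d$. This cannot occur for $L=1$, since $N$ is then odd. For $L\ge2$ it requires $q^{L-1}$ to divide $n$ or $n+1$. Then $d\ge q^{L-1}(q^{L-1}-1)$, which forces $L=2$ and $n=2^m-1$. So the threshold is exact for one agent, where it reads $2^{L-1}>n(n+1)$, and for snapshots, where it reads $2^m-1>n(n+1)$.
\end{rmk}

\begin{rmk}
For $m<n$ an exceptional set is unavoidable, because a hidden agent that influences nobody leaves no trace. The theorem does not say whether a particular network, for instance a sparse one, is exceptional.
\end{rmk}

Part (i) rests on three lemmas. The first is an inequality of Ax--Schanuel type for $\Phi$. General theorems of this kind are developed in \cite{bcfn}. We give a direct proof of the case needed here.

\begin{lem}\label{AS}
Let $u_1,\dots,u_k$ be nonconstant analytic functions of $\theta$ on a ball in $\R^d$, with $u_i\not\equiv\pm u_j$ for $i\ne j$. Then
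\[
\trdeg\big(\theta,u_1,\dots,u_k,\Phi(u_1),\dots,\Phi(u_k)\big)\ge d+k.
\]
\end{lem}

For $K\subseteq\cE$, let $r(K)$ be the rank of the columns $\partial F/\partial p_e$, $e\in K$, over the field of rational functions of $p$. Let $\lambda(K)$ be the rank of the forms $\ell_e$, $e\in K$.

\begin{lem}\label{rank}
If $N>d$, then $r(\cE\setminus C)+\lambda(C)>d$ for every proper subset $C$ of $\cE$.
\end{lem}

\begin{lem}\label{rigid}
Let $N>d$. Let $\sigma$ be an analytic map from a ball in $\R^d$ to $\R^d$, with invertible Jacobian and $G\circ\sigma=G$. Then $\sigma$ is the restriction of an element of $\Gamma$.
\end{lem}

\section{THE IDENTIFICATION ALGORITHM}\label{V}

\subsection{THE OBJECTIVE FUNCTION AND ITS PROPERTY}

The concave objective function of \cite{xing1} involves the outputs of all agents. We use instead
\[
\Psi(\theta)=\|G(\theta)-\mu^*\|,\qquad \mu^*=G(\theta^*).
\]
It may have many local minima, but it is small only near the true orbit.

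\begin{lem}\label{bound}
If $\theta^*$ is regular, there are $\epsilon,M>0$ such that $\Psi(\theta)\le\epsilon$ implies $\dist(\theta,\Gamma\theta^*)\le M\Psi(\theta)$. The set of regular parameters is open.
\end{lem}

\subsection{THE ESTIMATION ALGORITHM}

The algorithm tracks $\mu^*$ by SA. At each step it compares a Gauss--Newton update with one random trial point, as in random search \cite{solis}. Let $\zeta_t$ be i.i.d. standard normal vectors in $\R^d$, and set
\begin{equation}\label{alg}
\begin{aligned}
\mu_t&=\mu_{t-1}+a_t(\bm e_{W_t}-\mu_{t-1}),\\
\vartheta_t&=\theta_{t-1}+J(\theta_{t-1})^+\big(\mu_t-G(\theta_{t-1})\big),\\
\theta_t&=\begin{cases}\zeta_t,&\text{if }\|G(\zeta_t)-\mu_t\|<\|G(\vartheta_t)-\mu_t\|,\\ \vartheta_t,&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}

\begin{asmp}\label{A2}
The step sizes are deterministic and positive, with $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$.
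\end{asmp}

\begin{thm}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $\theta^*$ is regular. This covers almost every $\theta^*$ if $N>d$, and every $\theta^*$ if $m=n$ and $L\ge2$. Then, for any sampling times and initial values,
\[
\dist(\theta_t,\Gamma\theta^*)\to0\quad\text{a.s.}
\]
If $a_t=1/t$, there is a random $\gamma\in\Gamma$ such that $\|\gamma\theta_t-\theta^*\|=O(\sqrt{\log\log t/t})$ a.s.
\end{thm}

The network size need not be known. Run \eqref{alg} with $a_t=1/t$ for each size $k\ge\max\{m,2\}$ with $k(k+1)<N$. Let $\hat n_t$ be the least $k$ whose residual $\|G(\theta_t)-\mu_t\|$ is at most $t^{-1/3}$, or $0$ if there is none.

\begin{cor}\label{size}
Suppose that Assumption \ref{A1} holds and $N>d$. For almost every $\theta^*$, a.s. $\hat n_t=n$ for all large $t$.
\end{cor}

Now let $\tau_t=t$. The window length is then ours to choose, so $N>d$ can be arranged for every $m\ge1$. We refine $\theta_t$ by Le Cam's one-step method \cite{vdv}. A correction of similar form is used in \cite{li} for observed regressors.

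Divide time into epochs $2^k\le s<2^{k+1}$, $k\ge0$. Let $\theta^{[k]}$ be the last estimate of \eqref{alg} available before epoch $k$. Let $\Lambda_{k,t}(\theta)$ be the stationary log-likelihood of those $Z_s$ in epoch $k$ with $s\le t$, and put $H_{k,t}=-\nabla^2\Lambda_{k,t}(\theta^{[k]})$. Define
\begin{equation}\label{eff}
\hat\theta_t=\Big(\sum_{2^k\le t}H_{k,t}\Big)^+\sum_{2^k\le t}\Big(H_{k,t}\theta^{[k]}+\nabla\Lambda_{k,t}(\theta^{[k]})\Big).
\end{equation}
The likelihood is a matrix product as in \eqref{F}, so its value and two derivatives at $\theta^{[k]}$ can be updated one observation at a time. Hence \eqref{alg} and \eqref{eff} store a fixed number of real variables, and their work per step does not grow with $t$.

\begin{thm}\label{efficient}
Suppose that Assumption \ref{A1} holds, $\theta^*$ is regular, $\tau_t=t$ and $a_t=1/t$. The stationary Fisher information of $Z_1,\dots,Z_t$ at $\theta^*$ is $t\mathcal I+O(1)$, with $\mathcal I$ positive definite. With $\gamma$ as in Theorem \ref{main},
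\[
\sqrt t\,(\gamma\hat\theta_t-\theta^*)\Rightarrow\mathcal N(0,\mathcal I^{-1}),\qquad
\|\gamma\hat\theta_t-\theta^*\|=O(\sqrt{\log\log t/t})\quad\text{a.s.}
\]
\end{thm}

\begin{rmk}
These results are asymptotic in $t$ for fixed $n$. Evaluating $G$ involves $2^n$ states, the random search may be slow, and $\mathcal I$ may be badly conditioned. With full observation the algorithm of \cite{xing1} is much cheaper.
\end{rmk}

\subsection{NUMERICAL EXAMPLES}

The table gives the least window length that suffices according to Theorem \ref{ident}, and the least number of agents whose snapshots suffice.
\begin{center}
\begin{tabular}{rr|cccc|c}
$n$&$d$&$m=1$&$m=2$&$m=3$&$m=4$&least $m$ for $L=1$\\\hline
4&20&6&3&2&2&none\\
5&30&6&3&2&2&5\\
10&110&8&4&3&2&7\\
100&10100&15&7&5&4&14
\end{tabular}
\end{center}
For instance, the frequencies of the $15$-bit words emitted by one agent determine almost every network of $100$ agents, and those of the $14$-bit words do not.

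\section{CONCLUSION}\label{VI}

Almost every binary-valued network can be estimated recursively as soon as a window has more degrees of freedom than the network has parameters. One agent is enough, and its uninterrupted record can be used efficiently. Open problems include the case $L=2$, $n=2^m-1$, a description of the exceptional set, finite-sample bounds and non-Gaussian disturbances.

\section*{APPENDIX}

\emph{\textbf{Proof of Lemma \ref{stable}}:}

All entries of $P_{p(\theta)}$ are positive. This gives analyticity, positivity and uniform geometric convergence to the stationary law. Then \eqref{mix} follows from $\tau_t-\tau_s\ge t-s$ and $\tau_t\ge t$.

In a stationary window, the first $L-1$ symbols and the last $L-1$ symbols have the same law. The matrix of these homogeneous equations is the incidence matrix of the de Bruijn graph. This graph is connected and has $q^{L-1}$ vertices, so the rank is $q^{L-1}-1$. Total mass one is a further independent equation, which leaves dimension $N$. \hfill$\Box$

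\medskip
\emph{\textbf{Proof of Lemma \ref{AS}}:}

Let $\M$ be the fraction field of the analytic functions on the ball. We work with the K\"ahler differentials of $\M$ over $\R$, and use two standard facts.
\begin{itemize}
\item The $\M$-span of $\dd v_1,\dots,\dd v_s$ has dimension $\trdeg(v_1,\dots,v_s)$ \cite[Thm.~16.14]{eisenbud}.
\item Each partial derivative $\partial_a$ induces an $\M$-linear functional $\dd v\mapsto\partial_av$ and an $\R$-linear operator $\mathcal L_a(u\,\dd v)=(\partial_au)\dd v+u\,\dd(\partial_av)$ \cite{ax}.
\end{itemize}
Call a form horizontal if every $\mathcal L_a$ annihilates it. Horizontal forms that are independent over $\R$ are independent over $\M$. Indeed, applying the $\mathcal L_a$ to a shortest relation with one coefficient equal to $1$ shows that all its coefficients are constant.

Put $y_j=\Phi(u_j)$, $f_j=\phi(u_j)$ and
\[
\omega_j=\dd y_j-f_j\dd u_j,\qquad \eta_j=\dd f_j/f_j+u_j\dd u_j,\qquad \kappa_j=\omega_j-y_j\eta_j.
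\]
From $\partial_ay_j=f_j\partial_au_j$ and $\partial_af_j=-u_jf_j\partial_au_j$ we get $\mathcal L_a\eta_j=0$ and $\mathcal L_a\omega_j=(\partial_ay_j)\eta_j$. So $\eta_j$ and $\kappa_j$ are horizontal. Their exterior derivatives are $\dd\eta_j=0$ and $\dd\kappa_j=\eta_j\wedge\kappa_j$.

Let $\mathcal V$ be the real span of the $\eta_j$. We claim that the $\kappa_j$ are independent over $\R$ modulo $\mathcal V$. If not, renumber and take a shortest relation
\begin{equation}\label{rel}
\sum_{j=1}^sb_j\kappa_j=\eta\in\mathcal V,\qquad b_j\in\R\setminus\{0\}.
\end{equation}
Apply $\dd$ to \eqref{rel}, and subtract the wedge product of $\eta_1$ with \eqref{rel}. This gives
\[
\sum_{j=2}^sb_j(\eta_j-\eta_1)\wedge\kappa_j=-\eta_1\wedge\eta .
\]
By minimality, $\kappa_2,\dots,\kappa_s$ together with a basis of $\mathcal V$ are independent over $\R$, hence over $\M$. Therefore $\eta_j=\eta_1$ for $j\le s$, and $\eta_1\wedge\eta=0$.

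If $v$ is analytic and nonconstant, then $v$ and $e^{-v}$ are algebraically independent, so $\dd e^{-v}/e^{-v}+\dd v\ne0$. Taking $v=u_1^2/2$ gives $\eta_1\ne0$, and hence $\eta=b\eta_1$ with $b\in\R$. Taking $v=(u_j^2-u_1^2)/2$ shows that $u_j^2=u_1^2+k_j$ for constants $k_j$. These are distinct by hypothesis. After renumbering, $k_j>0$ for $2\le j\le s$.

Let $H=(b+\sum_{j\le s}b_jy_j)/f_1$. Relation \eqref{rel} becomes
\[
\dd H=Hu_1\dd u_1+\sum_{j\le s}b_j(f_j/f_1)\dd u_j .
\]
Since $u_j\dd u_j=u_1\dd u_1$, this is a multiple of $\dd u_1$. So $Q(u_1,H)=0$ for a nonzero polynomial $Q$. Now $H=h(u_1)$, where, for fixed choices of sign,
\[
h(x)=\frac{b+b_1\Phi(x)+\sum_{j=2}^sb_j\Phi(\pm\sqrt{x^2+k_j})}{\phi(x)} .
\]
The function $h$ is analytic on $\R$, so the identity $Q(x,h(x))=0$ extends from an interval to $\R$. Hence $h$ grows at most polynomially at $\pm\infty$. But $h(x)-h(-x)=b_1(2\Phi(x)-1)/\phi(x)$ grows like $e^{x^2/2}$. This proves the claim.

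It follows that the $\kappa_j$ and a basis of $\mathcal V$ are independent over $\M$, so the $\omega_j$ are too. The functionals induced by the $\partial_a$ vanish on every $\omega_j$ and are dual to the differentials of the $d$ coordinates. Thus the span of the differentials of $\theta$, the $u_j$ and the $y_j$ contains $d+k$ independent forms. \hfill$\Box$

\medskip
\emph{\textbf{Proof of Lemma \ref{rank}}:}

\emph{Step 1: reduction by symmetry.} The function $C\mapsto r(\cE\setminus C)+\lambda(C)$ is submodular. Its minimizers are therefore closed under intersection, and there is a least minimizer $C_0$.

Take any relabeling with $\rho(\{1,\dots,m\})=\{1,\dots,m\}$ and arbitrary signs. Its action on $p$ only permutes the entries of $F$, so the map $(i,x)\mapsto(\rho(i),g(x))$ preserves $r$. It preserves $\lambda$ by \eqref{relabel}, and hence it preserves $C_0$. The orbits of these maps are $\cE_o=\{(i,x):i\le m\}$ and, if $m<n$, $\cE_h=\cE\setminus\cE_o$. So $C_0$ is one of $\emptyset,\cE_o,\cE_h,\cE$.

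The value at $\cE$ is $d$. It therefore suffices to prove
\begin{equation}\label{three}
r(\cE)>d,\qquad r(\cE_o)>m(n+1),\qquad r(\cE_h)>(n-m)(n+1)\ \text{ if }m<n .
\end{equation}
These force $C_0=\cE$, which is then the only minimizer.

\emph{Step 2: four families of networks.} Consider a smooth family of rules $p$ in which only the coordinates in $K$ vary, near a rule whose chain is irreducible. If some smooth function of the window law has a Jacobian of rank $s$ along the family, then $r(K)\ge s$. One-sided derivatives may be used, since $F$ is smooth in a full neighborhood. Below, a coin is an agent with $p_{i,x}=1/2$ for all $x$. All base chains are irreducible and are taken in steady state.

(a) \emph{A cycle.} Let the hidden agents be coins. Let $Z_{t+1}=f(Z_t)$ for a cyclic permutation $f$ of $\{0,1\}^m$, except that agent $i$ deviates with probability $\alpha_{i,z}$ when $Z_t=z$. Write $\pi$ and $P$ for the stationary law and transition matrix of $Z$. At $\alpha=0$,
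\[
(\partial\pi/\partial\alpha_{i,z})^T(I-P)=q^{-1}(\bm e_{z'}-\bm e_{f(z)})^T,
\]
where $z'$ is $f(z)$ with bit $i$ changed. The cube is connected, so these vectors span all zero-sum vectors. Thus $r(\cE_o)\ge q-1$.

(b) \emph{A counter.} Identify $\{0,1\}^m$ with $\mathbb Z_q$, and let $1\le k\le\min\{n-m,q-1\}$. Let $k$ hidden agents hold $X_t$, the other hidden agents being coins. Set $Z_{t+1}=Z_t+j$, where $j$ is the position of the first $1$ in $X_t$, and $j=0$ if there is none. Let $X_{t+1,j}=1$ with probability $\alpha_j(Z_{t+1})\in(0,1)$. This is allowed because $Z_{t+1}$ is a function of $S_t$.

Then $Z$ is a Markov chain that moves from $z$ to $z+j$ with probability $\alpha_j(z)\prod_{i<j}(1-\alpha_i(z))$, for $1\le j\le k$. These probabilities determine $\alpha$ smoothly, so $r(\cE_h)\ge kq$ if $L\ge2$. For $k=1$ the stationary law of $Z$ is proportional to $1/\alpha_1(z)$, so $r(\cE_h)\ge q-1$ for every $L$.

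(c) \emph{A register.} Let $m\le a\le m(L-1)$, $0\le b\le m-1$ and $a+b\le n$. Let $m$ agents, called heads, hold $V_t$. Another $a-m$ agents copy earlier values, so that these $a$ agents together hold the first $a$ bits $R_t$ of the string $V_tV_{t-1}\cdots$. The remaining agents are coins, and $b$ of them are denoted by $\xi_{t,1},\dots,\xi_{t,b}$.

Let $\mathcal B$ consist of the nonempty $B\subseteq\{1,\dots,m\}$ with $B\setminus\{\max B\}\subseteq\{1,\dots,b\}$. For small $\alpha$, define the rules of the heads by
\[
E\{\bar V_{t+1,j}|S_t\}=\tfrac12\bar\xi_{t,j}+\sum_{B\in\mathcal B:\,\max B=j}\alpha_B(R_t)\prod_{i\in B\setminus\{j\}}\bar\xi_{t,i},
\]
where the first term is omitted for $j>b$. The coins are independent of $R_t$. Hence, at $\alpha=0$, the derivative of $E\{\prod_{j\in B'}\bar V_{t+1,j}|R_t=w'\}$ with respect to $\alpha_B(w)$ is $2^{1-|B|}$ if $(B',w')=(B,w)$, and is zero otherwise. These conditional moments are functions of the law of $L$ consecutive values of $V$. We obtain the rank
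\begin{equation}\label{reg}
2^a|\mathcal B|=2^a\big((m-b+1)2^b-1\big).
\end{equation}
Taking the heads as the observed agents shows that \eqref{reg} is a lower bound for $r(\cE_o)$. If $a\ge2m$, we can observe the agents holding $V_{t-1}$ instead. The heads are then hidden, so \eqref{reg} is also a lower bound for $r(\cE_h)$.

(d) \emph{A faulty register.} Let $m=1$ and $L\ge n+2$. One agent holds a bit $X_t$, and the others hold the bits $R_t=(V_t,\dots,V_{t-n+2})$. Let $X_{t+1}=1$ with probability $\alpha(X_t,R_t)$. Let $V_{t+1}=1-X_t$ with probability $\beta(X_t,R_t)$, and $V_{t+1}=X_t$ otherwise. We work at $\beta=0$, with $\alpha$ taking $2^n$ distinct values in $(0,1)$. Define
\[
H(v,w,s)=P\{V_{t+2}=1\,|\,V_{t+1}=v,\ R_t=w,\ V_{t-n+1}=s\},
\]
which is a function of the law of $n+2$ consecutive values of $V$. At $\beta=0$ we have $H(v,w,s)=\alpha(v,w)$, and the conditioning implies that $(X_{t-1},R_{t-1})$ is the string $(w,s)$.

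Put $\nu=\alpha/(1-\alpha)$. By Bayes' rule, the conditional probability that $X_t=1-v$ is $\beta(1-v,w)\nu(w,s)^{1-2v}+O(\|\beta\|^2)$. A fault between $X_{t+1}$ and $V_{t+2}$ adds to $H$ a first-order term that does not depend on $s$, because $R_{t+1}$ is a function of $(v,w)$. Consequently
\begin{align*}
H(v,w,1)-H(v,w,0)={}&\beta(1-v,w)\,[\alpha(1-v,w)-\alpha(v,w)]\\
&\times[\nu(w,1)^{1-2v}-\nu(w,0)^{1-2v}]+O(\|\beta\|^2).
\end{align*}
Both brackets are nonzero. So the Jacobian of $H(\cdot,\cdot,0)$ and these differences with respect to $(\alpha,\beta)$ is block triangular and invertible. Observing $V_t$ gives $r(\cE)\ge2^{n+1}$. If $n\ge3$, observing $V_{t-1}$ gives $r(\cE_h)\ge2^{n+1}$.

\emph{Step 3: verification of \eqref{three}.} Note that $2^{n+1}>d$ for all $n$. If $L=1$, then $N=q-1$, and (a) and (b) suffice. For $L\ge2$, use (c) with $a=\min\{n,m(L-1)\}$ and $b=\min\{m-1,n-a\}$.

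Let $m\ge2$. If $(a,b)=(m(L-1),m-1)$, then \eqref{reg} equals $N$. Otherwise $a+b=n$ and $b\le m-2$, so \eqref{reg} is at least $2^{n+1}$. In both cases $r(\cE)\ge r(\cE_o)>d$. It remains to bound $r(\cE_h)$ when $m<n$.
\begin{itemize}
\item If $q>n+1$, use (b) with $k=n-m$.
\item If $q\le n+1$, then $q(q-1)\le d<N$, so $L\ge3$. When $n\ge2m$ we have $a\ge2m$, and (c) gives $r(\cE_h)>d$.
\item The only pair with $2^m-1\le n<2m$ is $(m,n)=(2,3)$. Take the network of (d) with $\beta=0$, and hide only $X_t$. A window of length $3$ shows four consecutive values of $V$, whose law determines the eight values of $\alpha$. So $r(\cE_h)\ge8>4$.
\end{itemize}

Let $m=1$. Then $N=2^{L-1}>6$, so $a\ge2$. By (c), both $r(\cE_o)$ and $r(\cE_h)$ are at least $\min\{2^n,N\}$. This settles $L\le n+1$. If $L\ge n+2$, then $r(\cE_o)\ge2^n>n+1$, and (d) gives $r(\cE)>d$. For $n\ge3$ it also gives $r(\cE_h)>d$. For $n=2$ we already have $r(\cE_h)\ge4>3$. \hfill$\Box$

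\medskip
\emph{\textbf{Proof of Lemma \ref{rigid}}:}

\emph{Step 1: $\sigma$ permutes the forms up to sign.} The forms $\ell_e$ are nonconstant and pairwise distinct up to sign. By Lemma \ref{AS}, the coordinates of $\theta$ and the functions $p_e=\Phi(\ell_e)$ are algebraically independent. Since $\sigma$ is an open map, the $\ell_e\circ\sigma$ are also nonconstant and distinct up to sign, and the functions $p'_e=p_e\circ\sigma$ are algebraically independent.

Let $C$ be the set of $e$ such that $\ell_e\circ\sigma=\pm\ell_{e'}$ for some $e'$, and let $K=\cE\setminus C$. Lemma \ref{AS}, applied to all the $\ell_e$ together with the $\ell_e\circ\sigma$ for $e\in K$, gives
\[
\trdeg(\theta,p,\sigma,p')\ge d+|\cE|+|K|.
\]
We now bound the same quantity from above. The field $\R(\theta,p)$ has transcendence degree $d+|\cE|$. It contains $\ell_e\circ\sigma$ for $e\in C$, so adjoining $\sigma$ adds at most $d-\lambda(C)$. It also contains $p'_e$ for $e\in C$, and $F(p')=F(p)$. By the Jacobian criterion, these elements generate a subfield of $\R(p')$ of transcendence degree $|C|+r(K)$. So adjoining $p'$ adds at most $|K|-r(K)$.

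Comparing the two bounds gives $r(K)+\lambda(C)\le d$. By Lemma \ref{rank}, $C=\cE$. Thus $\sigma$ is linear, and $e\mapsto e'$ is a permutation of $\cE$.

\emph{Step 2: $\sigma$ permutes the agents.} The four forms of one agent on a two-dimensional face of the cube are a minimal dependent set, and so are their images. Forms of different agents involve disjoint variables, so a minimal dependent set belongs to one agent. Overlapping faces connect the cube. Hence there are a permutation $\rho$, bijections $g_i$ of the cube and signs $\varepsilon_i(x)$ with
\begin{equation}\label{perm}
\ell_{i,x}(\sigma\theta)=\varepsilon_i(x)\,\ell_{\rho(i),g_i(x)}(\theta).
\end{equation}
Let $(Tp)_{i,x}$ equal $p_{\rho(i),g_i(x)}$ if $\varepsilon_i(x)=1$, and $1-p_{\rho(i),g_i(x)}$ otherwise. By algebraic independence, $F(Tp)=F(p)$ is an identity of rational maps.

\emph{Step 3: the $g_i$ coincide.} Fix $x$. Choose $p$ so that $(Tp)_{i,x}=x_i$ for all $i$ and all other entries of $Tp$ equal $1/2$. The chain $P_{Tp}$ is absorbed at $x$.

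Under $p$, each agent acts deterministically in exactly one state. Any two rows of $P_p$ therefore have overlapping supports, and $P_p$ has a unique stationary law. So $F(p)=F(Tp)$ holds at this point, and the observed part of the stationary chain $P_p$ is constantly $(x_1,\dots,x_m)$.

Every state $y$ in the support of $\pi_p$ must then satisfy $p_{1,y}=x_1$. There is at most one such $y$, so it is absorbing, and $p_{j,y}=y_j$ for all $j$. The deterministic entries of $p$ are those at $(\rho(i),g_i(x))$. Hence $g_i(x)=y=:g(x)$ for all $i$, and
\begin{equation}\label{g}
\overline{g(x)}_{\rho(i)}=\varepsilon_i(x)\bar x_i\quad(i\le n),\qquad g(x)_i=x_i\quad(i\le m).
\end{equation}

\emph{Step 4: the signs are constant.} Let $\mathcal A$ be the space of affine functions on the cube. Its only $\pm1$-valued members are $\pm1$ and $\pm\bar x_k$. By \eqref{perm}, $\varepsilon_i\cdot(\mathcal A\circ g)=\mathcal A$. Hence $\varepsilon_i\in\mathcal A$ and $\varepsilon_i\varepsilon_j\mathcal A=\mathcal A$. Since $n\ge2$, we have $\bar x_k\mathcal A\ne\mathcal A$, so each $\varepsilon_i\varepsilon_j$ is constant.

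If some $\varepsilon_i$ were $\pm\bar x_k$, the same would hold for $\varepsilon_k$. By \eqref{g}, $g(x)_{\rho(k)}$ would then be constant, which is impossible for a bijection. So every $\varepsilon_i$ is constant, and \eqref{perm} and \eqref{g} say that $\sigma\in\Gamma$. \hfill$\Box$

\medskip
\emph{\textbf{Proof of Lemma \ref{bound}}:}

By (R2), $G$ is a bi-Lipschitz immersion on a small ball $U$ around $\theta^*$. By (R1) and (R3), there is $\epsilon>0$ such that $\Psi(\theta)\le\epsilon$ implies $\theta\in\Gamma U$. The bound follows because $\Gamma$ is a finite group of linear maps preserving $G$. The same inclusion shows that every $\theta\in U$ with $\Psi(\theta)<\epsilon$ is regular. \hfill$\Box$

\medskip
\emph{\textbf{Proof of Theorem \ref{ident}}:}

(i) Suppose that the maximal rank of $J$ is less than $d$. The constant rank theorem gives local analytic coordinates in which $G$ does not depend on the last coordinate. Small translations of that coordinate give infinitely many maps $\sigma$ on one ball, contrary to Lemma \ref{rigid}. By analyticity, $\Sigma=\{\theta:\operatorname{rank}J(\theta)<d\}$ is therefore null.

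Cover $\R^d\setminus\Sigma$ by countably many open sets $U'$, on each of which a selection $\Pi G$ of $d$ entries of $G$ is an analytic diffeomorphism. On the open set $(\Pi G)^{-1}(\Pi G(U'))\setminus\Sigma$, define $\sigma=(\Pi G|_{U'})^{-1}\circ\Pi G$. If $\theta\notin\Sigma$, $\theta'\in U'$ and $G(\theta)=G(\theta')$, then $\theta'=\sigma(\theta)$.

Cover the domain of $\sigma$ by countably many balls contained in it. On each ball, the analytic equation $G\circ\sigma=G$ holds either on a null set or identically. In the second case the chain rule shows that $\sigma$ has an invertible Jacobian, so $\sigma\in\Gamma$ by Lemma \ref{rigid}. Thus, for almost every $\theta$, every $\theta'$ with $G(\theta')=G(\theta)$ lies in $\Gamma\theta\cup\Sigma$.

Let $B_\infty$ be the set of limits of $G(\theta_k)$ with $\|\theta_k\|\to\infty$. The real field expanded by the Pfaffian function $\Phi$ is o-minimal \cite{wilkie}. In an o-minimal structure the following facts hold \cite[Chs.~4, 7]{dries}: a nonempty definable set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$; definable maps do not increase dimension; and $X$ is a finite union of $C^1$ manifolds of dimension at most $\dim X$. Apply these facts to the $d$-dimensional set
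\[
X=\big\{\big(\theta/\sqrt{1+\|\theta\|^2},\,G(\theta)\big):\theta\in\R^d\big\}.
\]
The set $B_\infty$ lies in a projection of $\operatorname{cl}X\setminus X$, so its $d$-dimensional Hausdorff measure is zero. The same holds for $G(\Sigma)$, since $G$ is locally Lipschitz. The charts $\Pi G$ then show that $G^{-1}(B_\infty\cup G(\Sigma))$ is null. So (R1)--(R3) hold almost everywhere. The exceptional set is closed by Lemma \ref{bound}.

(ii) Here $\ell_{i,x}(\theta)=\Phi^{-1}(P\{S_{t+1,i}=1|S_t=x\})$. So $G$ has a left inverse that is smooth on the open positive orthant, and (R1)--(R3) follow.

(iii) By Lemma \ref{stable}, $\operatorname{rank}J\le N<d$. The set where the rank is maximal has null complement. It is covered by countably many charts in which $G$ does not depend on the last coordinate. By Fubini's theorem, $\Theta$ contains infinitely many points on one such coordinate line. Two of them, $\theta$ and $\theta'$, lie in different orbits.

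Under either parameter, the conditional probabilities of $W_{t+1}$ given $W_1,\dots,W_t$ are bounded away from zero. By the gap condition, they differ from $G(\theta)=G(\theta')$ by $O(\varrho^t)$ for some $\varrho<1$. The likelihood ratios of $(W_1,\dots,W_t)$ are therefore bounded above and below, uniformly in $t$. The two laws of $\{W_t\}$ thus have the same null sets. An estimator that converges a.s. to $\Gamma\theta$ under $\theta$ also does so under $\theta'$. \hfill$\Box$

\medskip
\emph{\textbf{Proof of Theorem \ref{main}}:}

\emph{Step 1: $\mu_t\to\mu^*$.} Put $\xi_t=\bm e_{W_t}-\mu^*$. For $0\le k<t$, let $\xi_{t,k}=E\{\xi_t|\mathcal F_{t-k}\}-E\{\xi_t|\mathcal F_{t-k-1}\}$, so that $\xi_t=E\{\xi_t\}+\sum_{k<t}\xi_{t,k}$. By \eqref{mix}, $\|E\{\xi_t\}\|\le C\varrho^t$ and $\|\xi_{t,k}\|\le2C\varrho^k$.

For fixed $k$, the partial sums of $\sum_{t>k}a_t\xi_{t,k}$ form an $L^2$-bounded martingale, and so converge a.s. By Doob's inequality their supremum has $L^2$ norm $O(\varrho^k)$. These suprema are thus a.s. summable in $k$, and $\sum_ta_t\xi_t$ converges a.s.

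Let $b_t=\sum_{s>t}a_s\xi_s$ and $v_t=\mu_t-\mu^*+b_t$. Then $b_t\to0$ and $v_t=(1-a_t)v_{t-1}+a_tb_{t-1}$. Since $a_t\to0$ and $\sum_t a_t=\infty$, we get $v_t\to0$. Hence $\delta_t:=\|\mu_t-\mu^*\|\to0$ a.s.

\emph{Step 2: consistency.} The selection rule in \eqref{alg} gives
\begin{equation}\label{select}
\Psi(\theta_t)\le\min\{\Psi(\vartheta_t),\Psi(\zeta_t)\}+2\delta_t .
\end{equation}
Suppose that $\Psi(\theta_{t-1})\le\epsilon$, with $\epsilon$ small, and that $\delta_t\le1$. By Lemma \ref{bound}, $\theta_{t-1}$ is within $M\Psi(\theta_{t-1})$ of some $\theta^\circ\in\Gamma\theta^*$. Near the orbit, $J^+$ is bounded and $J^+J=I$. Taylor's formula gives
\begin{equation}\label{newton}
\vartheta_t-\theta^\circ=J(\theta_{t-1})^+(\mu_t-\mu^*)+O(\Psi(\theta_{t-1})^2).
\end{equation}
After decreasing $\epsilon$, \eqref{select} and \eqref{newton} yield a constant $M'$ with
\begin{equation}\label{contract}
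\Psi(\theta_t)\le\tfrac12\Psi(\theta_{t-1})+M'\delta_t .
\end{equation}
Almost surely, $(M'+2)\delta_t\le\epsilon/2$ for all large $t$, and $\Psi(\zeta_t)\le\epsilon/2$ infinitely often. By \eqref{select}, $\Psi(\theta_t)\le\epsilon$ at some such large time. By \eqref{contract}, this persists and $\Psi(\theta_t)\to0$. Lemma \ref{bound} gives the first assertion.

\emph{Step 3: the rate.} For $a_t=1/t$ we have $\mu_t-\mu^*=t^{-1}\sum_{s\le t}\xi_s$. By \eqref{mix}, $U_t=\sum_{s>t}E\{\xi_s|\mathcal F_t\}$ is uniformly bounded, and $\xi_t+U_t-U_{t-1}$ is a bounded martingale difference. Azuma's maximal inequality at dyadic times and the Borel--Cantelli lemma give $\delta_t=O(\sqrt{\log\log t/t})$ a.s. By \eqref{contract} and Lemma \ref{bound}, $\dist(\theta_t,\Gamma\theta^*)$ obeys the same bound.

For large $t$, accepting $\zeta_t$ therefore requires $\dist(\zeta_t,\Gamma\theta^*)\le t^{-1/3}$. This event has probability $O(t^{-d/3})$, which is summable because $d\ge6$. So $\theta_t=\vartheta_t$ eventually. By \eqref{newton}, the nearest point of the finite orbit is then eventually constant. \hfill$\Box$

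\medskip
\emph{\textbf{Proof of Corollary \ref{size}}:}

For $k=n$ the residual is $o(t^{-1/3})$ a.s., by the preceding proof. For $k<n$, the closure of the set of window laws of $k$-agent networks is definable and has dimension at most $k(k+1)<d$. As in the proof of Theorem \ref{ident}, its preimage under $G$ is null. For $\theta^*$ outside this preimage, the residual for size $k$ is eventually bounded away from zero. \hfill$\Box$

\medskip
\emph{\textbf{Proof of Theorem \ref{efficient}}:}

\emph{Step 1: the likelihood.} Following the usual approach for hidden Markov models \cite{brr}, we condition on the infinite past. For $\theta$ in a fixed ball around $\theta^*$, define in steady state
\[
h^{(k)}(\theta)=\log P_\theta\{Z_0=z_0\,|\,Z_{-1}=z_{-1},\dots,Z_{-k}=z_{-k}\}.
\]
The conditional law of $S_{-1}$ is obtained by multiplying a positive vector by $k-1$ positive submatrices of $P_{p(\theta)}$ and normalizing. Conditioning also on $Z_{-k-1}$ changes only the initial vector. Positive matrices contract Hilbert's projective metric \cite{birkhoff}, here by a uniform factor. So $h^{(k+1)}-h^{(k)}$ is exponentially small in $k$, uniformly in $\theta$ and $z$.

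The probability of a word of length $k$ is a sum of products of $k$ smooth positive factors. Hence the $C^4$ norm of its logarithm is $O(k^4)$. The interpolation inequality $\|f\|_{C^3}\le C\|f\|_{C^0}^{1/4}\|f\|_{C^4}^{3/4}$ now shows that $h^{(k)}$ converges exponentially fast in $C^3$, uniformly in $z$.

For the two-sided stationary chain, let $h_s(\theta)$ be the limit evaluated at $(Z_s,Z_{s-1},\dots)$. The log-likelihood of any block of observations differs from the sum of the $h_s$ over that block by $O(1)$ in $C^3$.

Conditional probabilities sum to one. Differentiating this identity twice shows that $\nabla h_s(\theta^*)$ is a bounded, stationary, ergodic martingale difference sequence with covariance $\mathcal I:=-E\{\nabla^2h_0(\theta^*)\}$. The Fisher information of $t$ observations is thus $t\mathcal I+O(1)$.

Suppose that $v^T\mathcal Iv=0$. Then $v^T\nabla h_s(\theta^*)=0$ a.s., so the score of $Z_1,\dots,Z_{t+L-1}$ in direction $v$, say $\chi_t$, is uniformly bounded. Differentiating the steady-state identity $E_\theta\{\mu_t\}=G(\theta)$ gives $J(\theta^*)v=E\{(\mu_t-\mu^*)\chi_t\}\to0$. By (R2), $v=0$.

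\emph{Step 2: the estimator.} The actual chain can be coupled to a stationary one so that they agree after an a.s. finite time. We take $h_s$ from the stationary copy. The finitely many epochs before coupling, or with $\theta^{[k]}$ far from its limit, contribute $O(1)$ below.

The likelihood is $\Gamma$-invariant. So replacing every $\theta^{[k]}$ by $\gamma\theta^{[k]}$ replaces $\hat\theta_t$ by $\gamma\hat\theta_t$ whenever $\sum_kH_{k,t}$ is invertible. By Theorem \ref{main} we may therefore assume, path by path, that $\|\theta^{[k]}-\theta^*\|^2=O(2^{-k}\log k)$.

The third derivatives of $\Lambda_{k,t}$ are $O(2^k)$, so Taylor's formula gives
\[
H_{k,t}(\theta^{[k]}-\theta^*)+\nabla\Lambda_{k,t}(\theta^{[k]})=\nabla\Lambda_{k,t}(\theta^*)+O(\log k).
\]
The same bound on third derivatives and the ergodic theorem give $\sum_kH_{k,t}=t\mathcal I+o(t)$ a.s. Summing over the $O(\log t)$ epochs, we obtain
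\[
\big(t\mathcal I+o(t)\big)(\hat\theta_t-\theta^*)=\sum_{s=1}^t\nabla h_s(\theta^*)+O(\log^2t)\quad\text{a.s.}
\]
Both assertions follow from the central limit theorem and the law of the iterated logarithm for bounded stationary ergodic martingale differences \cite{hall}. \hfill$\Box$

\end{document}
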